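# The Price of Equalized Odds in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a real-valued outcome can be predicted when every classifier obtained by thresholding the prediction must satisfy Equalized Odds. For Demographic Parity, the corresponding question is answered by Wasserstein barycenters. We show that Equalized Odds is governed by the *common complex zeros* of the groups' outcome densities. For exponential-family regression with a bounded, regularly distributed natural parameter, we characterize when an informative fair predictor exists. With Gaussian or Poisson outcomes there is generically none: every fair predictor, even a randomized and group-aware one, is independent of the outcome. We then determine the cost of approximate fairness under Gaussian noise. When the groups' scores share a range, an explicit post-processing reaches tolerance $\varepsilon$ while multiplying the Bayes risk by $O(\log(1/\varepsilon))$, and this factor is optimal. For a fixed generic model, the variance that can be explained at tolerance $\varepsilon$ is of exact order $(\log\log(1/\varepsilon)/\log(1/\varepsilon))^2$.

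## 1 Introduction

A regressor is often trained once and then thresholded in many ways. Kwegyir-Aggrey et al. [11] therefore propose enforcing fairness on the distribution of its output, so that the guarantee holds at every threshold. They ask for such guarantees beyond Demographic Parity, in particular for Equalized Odds, and they study binary labels. Many outcomes, such as income, grades and medical cost, are not binary. For these, Equalized Odds requires that people with the same outcome receive the same distribution of predictions, whatever their group [8].

Regression under Demographic Parity is well understood: the optimal regressor and its risk are given by a Wasserstein barycenter [3, 12]. For Equalized Odds there are training methods [16, 17] and calculations for Gaussian features [5, 20], but no comparable theory. Deterministic regressors can fail to attain the criterion, and randomization has been claimed to always restore it [18]. This leaves a basic question: *when can a regressor for a real-valued outcome satisfy Equalized Odds at all thresholds, and at what cost in accuracy?*

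**This Work.** We answer the question in the standard regression models. Our impossibility results cover all predictors, including randomized ones that see every feature and the group. **(1)** We give a necessary and sufficient condition for an informative fair predictor to exist (Theorem 4.1). For Gaussian and Poisson outcomes, two entire functions determined by the groups must share a zero. **(2)** Along simple one-parameter perturbations of *any* such model, the condition fails for all but countably many parameter values (Theorem 4.2). This also refutes the attainability theorem for randomized regression in [18]. **(3)** We give a closed-form post-processing for approximate fairness, and prove that the worst-case price of tolerance $\varepsilon$ is a factor $\Theta(\log(1/\varepsilon))$ in risk (Theorem 5.1). **(4)** For a fixed generic model, we find the exact rate at which predictive power vanishes as $\varepsilon\to0$ (Theorem 5.2).

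## 2 Background

Let $X$ denote the features, $G\in\{a,b\}$ the group, and $Y\in\mathbb R$ the outcome. Both groups have positive probability. A *predictor* $Z$ is a real-valued measurable function of $X$, $G$ and an independent random seed. It is *fair* if $Z$ and $G$ are conditionally independent given $Y$. It is *informative* if it is not independent of $Y$. We make the following assumption throughout.

**Assumption 2.1.** There is a function $\theta=\theta(X,G)$ such that, given $X$ and $G=g$, the outcome has law
$$e^{\theta y-A_g(\theta)}\,\lambda_g(dy).$$
The measures $\lambda_a,\lambda_b$ have the same null sets, and their support $\Lambda$ has at least two points. In group $g$, the variable $\theta$ lies in a compact subset of the interior of the natural parameter space.

The function $\theta$ and the feature space are otherwise arbitrary. Logistic, Poisson and Gamma regression all have this form. Our main case is the *Gaussian model*
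$$Y=S+\sigma_GN,\qquad S=f(X,G)\text{ bounded},$$
where $N$ is standard normal and independent of $(X,G)$. Here $\theta=S/\sigma_G^2$ and $\lambda_g=\mathcal N(0,\sigma_g^2)$. We call the Bayes regressor $S$ the *score*.

A model is *regular* if, in each group, $\theta$ has a density that is supported on a compact interval $I_g$ and lies between two positive constants there.

### 2.1 Laplace Transforms and Response Curves

For a compactly supported complex measure or integrable function $\nu$, write $L_\nu(z)=\int e^{\theta z}\nu(d\theta)$. This is an entire function, and it determines $\nu$. Put
$$m_g(d\theta)=e^{-A_g(\theta)}\Pr[\theta\in d\theta\mid G=g],\qquad L_g=L_{m_g}.$$
Thus $L_g$ is the density of the outcome in group $g$ with respect to $\lambda_g$, extended to the complex plane.

**Definition 2.1 (Response Curve).** The response curve of a bounded function $h$ in group $g$ is $R_gh=L_{hm_g}/L_g$.

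Given $(\theta,G)$, any predictor is independent of $Y$. So if $B$ is a Borel set and $h_g(\theta)=\Pr[Z\in B\mid\theta,G=g]$, Bayes' rule gives
$$\Pr[Z\in B\mid Y=y,G=g]=R_gh_g(y).\tag{1}$$

## 3 Distributional Parity for Real-Valued Outcomes

The rates $\gamma_g(\tau,y)=\Pr[Z\ge\tau\mid Y=y,G=g]$ generalize the true and false positive rates at threshold $\tau$. Following [11], we aggregate their disparity over thresholds.

**Definition 3.1 (Distributional Parity).** The violation of a predictor $Z$ is
$$\mathcal U(Z)=\int_{\mathbb R}\mathbb E\,|\gamma_a(\tau,Y)-\gamma_b(\tau,Y)|\,d\tau .$$

This is the expected Wasserstein-1 distance between the two groups' prediction distributions given the outcome. It vanishes exactly when $Z$ is fair. For binary $Y$ and $Z\in[0,1]$, it is a weighted average of the measures $\mathcal U_{\rm TPR}$ and $\mathcal U_{\rm FPR}$ of [11].

We measure accuracy by the risk $\mathcal R(Z)=\mathbb E(Y-Z)^2$. The variance that can be explained at tolerance $\varepsilon$ is
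$$V(\varepsilon)=\operatorname{Var}(Y)-\inf\{\mathcal R(Z):\mathcal U(Z)\le\varepsilon\}.$$

## 4 Characterizing Exact Parity with Common Zeros

### 4.1 When Informative Fair Predictors Exist

Call $\Lambda$ *thick* if $\sum_{y\in\Lambda}(1+|y|)^{-1}=\infty$, and *thin* otherwise. Intervals and the nonnegative integers are thick. Finite label sets are thin.

**Theorem 4.1.**

1. *If $\Lambda$ is thick and $L_a,L_b$ have no common zero in $\mathbb C$, then every fair predictor is independent of $(\theta,G,Y)$.*
2. *In a regular model, an informative fair predictor exists if and only if $\Lambda$ is thin or $L_a,L_b$ have a common zero.*
3. *Suppose the model is regular, $\Lambda$ is thick, and there are finitely many common zeros. Let $Q$ be the monic polynomial with these zeros, each taken with the smaller of its two multiplicities. The curves $R_ah_a$ that agree on $\Lambda$ with some $R_bh_b$, for bounded real $h_a,h_b$, are exactly the functions $P/Q$ with $P$ a real polynomial and $\deg P\le\deg Q$.*

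The idea is as follows. On a thick set, fairness forces the two response curves to be the same meromorphic function. Its poles must be zeros of both $L_a$ and $L_b$, and a response curve without poles is constant. Conversely, a common zero $z$ can be divided out of both transforms, which lets both groups realize the curve $1/(y-z)$.

### 4.2 Why They Usually Do Not

We consider two ways to perturb group $b$ by a real parameter $t$. The *tilt* reweights its feature distribution by $e^{t\theta}$ and leaves the law of $Y$ given $(X,G)$ unchanged. In the Gaussian model, the *shift* adds an intercept $t$ to its score. Both preserve regularity, and both translate the zeros of $L_b$.

**Definition 4.1 (Separated Zeros).** A model has separated zeros if there are $c,k>0$ such that $|z-w|\ge c(1+|z|)^{-k}$ whenever $L_a(z)=0$ and $L_b(w)=0$.

**Theorem 4.2.** *Take any model with $\Lambda$ thick and apply either perturbation. For all but countably many $t$, every fair predictor is independent of $Y$. For Lebesgue-almost every $t$, the model has separated zeros.*

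The noise level plays no role here. The Bayes regressor may explain nearly all of the variance while the best fair regressor explains none. The conclusion extends to a continuous protected attribute.

**Corollary 4.1.** *Let $X$ and $G$ be independent and uniform on $[0,1]$, and let $Y=X+G+N$. Every randomized predictor that is conditionally independent of $G$ given $Y$ is independent of $(X,G)$.*

## 5 Post-Processing for Approximate Parity

Since exact fairness is usually incompatible with prediction, we turn to the cost of a positive tolerance in the Gaussian model.

### 5.1 A Repair with Logarithmic Price

Let $\mathcal M_\kappa$ be the class of Gaussian models in which $\sigma_a=\sigma_b=\sigma$ and the score densities $\mu_a,\mu_b$ are supported on a common interval $I$, where they satisfy $1/\kappa\le|I|\,\mu_g\le\kappa$. The interval and $\sigma$ are arbitrary, and no smoothness is assumed. The Bayes risk is $\sigma^2$.

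**Theorem 5.1.** *Let $\kappa\ge2$ and $0<\varepsilon\le1/2$.*

1. *In every model in $\mathcal M_\kappa$, Algorithm 1 gives a predictor with*
$$\mathcal U(Z)\le\varepsilon\sigma\qquad\text{and}\qquad\mathcal R(Z)\le C_\kappa\,\sigma^2\log(1/\varepsilon).$$
2. *In some model in $\mathcal M_2$, every predictor with $\mathcal U(Z)\le\varepsilon\sigma$ has $\mathcal R(Z)\ge c\,\sigma^2\log(1/\varepsilon)$.*

*Here $c>0$ is absolute and $C_\kappa$ depends only on $\kappa$.*

The repair uses the fact that Gaussian noise almost erases high frequencies. We build soft thresholds whose response curves do not depend on the score density, apart from a high-frequency error. These functions may leave $[0,1]$, so a final smoothing step turns them into probabilities.

Fix a real even Schwartz function $\psi$ with $\hat\psi=1$ on $[-1,1]$ and $\psi(u)=O(u^6)$ at zero, where $\hat\psi(\xi)=\int\psi(u)e^{-i\xi u}du$. To obtain one, take a smooth even cutoff for $\hat\psi$ and add bumps outside $[-1,1]$ that cancel its moments of orders $0,2,4$. Let $\varphi$ be the standard normal density and $\chi(s)=\pi^{-1/2}\int_{-\infty}^se^{-u^2}du$.

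> **Algorithm 1: High-Pass Repair**
>
> **Input:** Score densities $\mu_a,\mu_b$, in units where $\sigma=1$ and $I=[0,\ell]$, and a tolerance $\varepsilon$. The constants $C_0,W\ge2$ are sufficiently large in terms of $\kappa$.
>
> 1. Set $K=C_0\sqrt{\log(1/\varepsilon)}$. If $\ell<2K$, output $\ell/2$. Otherwise let $n=\lfloor\ell/K\rfloor-1$.
> 2. For each $g$ and $1\le j\le n$, move the origin to $jK$, set $\nu=\varphi\mu_g$, and compute
> $$\nu_+(s)=\nu(s)-\int_0^\infty\psi(u)\,\nu(s+u/K)\,du,\qquad \nu_-(s)=\int_0^\infty\psi(u)\,\nu(s-u/K)\,du.$$
> On $I$, put $h_{g,j}=(\chi\nu_++(1-\chi)\nu_-)/\nu$, and move the origin back. Set $h_{g,0}=1$ and $h_{g,n+1}=0$.
> 3. Let $q(i)\propto(1+|i|/W)^{-4}$ be a probability distribution on $\mathbb Z$. For an individual with score $s$ and group $g$, **output** $Z=iK$ with probability
> $$\sum_{j=0}^nq(i-j)\,\big(h_{g,j}(s)-h_{g,j+1}(s)\big).$$

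### 5.2 The Optimal Rate for a Fixed Model

For a fixed model, the bound of Theorem 5.1 eventually exceeds $\operatorname{Var}(Y)$. Our last theorem describes what happens beyond that point. It allows different supports and noise levels.

**Theorem 5.2.** *In a regular Gaussian model with separated zeros,*
$$V(\varepsilon)\asymp\left(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\right)^2\qquad\text{as }\varepsilon\to0,$$
*with constants depending on the model. The rate is attained by a predictor with two values.*

By Theorem 4.2, this applies to almost every shift or tilt of every regular Gaussian model. For comparison, shrinking $S$ toward its mean until the violation is $\varepsilon$ explains only $O(\varepsilon)$ of the variance in these models.

The proof is a quantitative form of Theorem 4.1. At tolerance $\varepsilon$, a response curve must be almost free of poles in a disc of radius $J\asymp\log(1/\varepsilon)/\log\log(1/\varepsilon)$. This limits its slope to order $1/J$. We attain that slope by matching order $J$ moments in each group.

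## 6 Examples

**An explicit family.** Let $\sigma_a=\sigma_b=1$, and let the score densities on $[-1,1]$ be $\mu_a(s)\propto e^{s^2/2}$ and $\mu_b(s)\propto e^{s^2/2+ts}$. Then $L_a(z)\propto\sinh(z)/z$ and $L_b(z)\propto L_a(z+t)$. Their zeros lie on the lines $\operatorname{Re}z=0$ and $\operatorname{Re}z=-t$. At $t=0$ the Bayes regressor is fair. For every $t\ne0$, no fair predictor is informative and Theorem 5.2 applies.

**Gaussian features.** Boundedness cannot simply be dropped. Let $X$ be standard normal and independent of $G$, and let $Y=X+t\mathbb 1\{G=b\}+N$. Given $(Y,G)$, the predictor $X+\frac t2\mathbb 1\{G=b\}$ has law $\mathcal N(Y/2,1/2)$, so it is fair. If $X$ is truncated to any bounded interval, however large, then no informative fair predictor remains, for all but countably many $t$.

**Laplace noise.** The noise model also matters. Let the noise density be $e^{-|u|}/2$, and let the score densities be bounded above and below on overlapping intervals. The outcome densities satisfy $p_g-p_g''=\mu_g$. For any smooth bump $r$ supported inside the overlap, the bounded function $h_g=(rp_g-(rp_g)'')/\mu_g$ has $\mathbb E[h_g(S)\mid Y=y,G=g]=r(y)$. Accepting with probability $\frac12+ch_G(S)$, for small $c>0$, is then fair and informative.

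## 7 Discussion and Related Work

We have shown that exact Equalized Odds generically rules out all prediction in bounded Gaussian and Poisson regression, while the cost of approximate fairness under Gaussian noise depends only logarithmically on the tolerance. Our results concern population distributions. Estimating the repair from samples and finding the price for general noise laws remain open.

Our fairness measure adapts that of Kwegyir-Aggrey et al. [11]. Their binary setting falls under the thin case of Theorem 4.1, and existence of informative fair classifiers in that setting is due to Hardt et al. [8]. The price of Demographic Parity in regression was found in [3, 12], and its relaxation in [4]. Equalized Odds with Gaussian features is treated in [5, 20]. Xu [21] studies the trade-off between separation and utility in information-theoretic terms.

The closest work is that of Tang and Zhang [18]. They prove unattainability for linear predictors in linear non-Gaussian models and give a condition for deterministic predictors. Their Section 3.3 asserts that a randomized fair predictor that is not independent of $(X,G)$ always exists. The hypotheses are that $X,G,Y$ are continuous with a finite conditional density, and that $Y$ depends on $G$, on $X$, and on $X$ given $G$. The model of Corollary 4.1 satisfies these hypotheses, so the assertion is false as stated.

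A fair predictor is a common Blackwell garbling of the two groups' experiments. Such garblings define Blackwell redundancy, which Kolchinsky has shown to be discontinuous on finite alphabets (see [9]) and has studied for Gaussian systems [10]. Several of our tools have older sources. The link between comparison of exponential families and convolution factors goes back to Ehm and Müller [6]. Divisibility of Laplace transforms was used to construct similar tests by Wijsman [19] and Linnik [13]. Thickness is the Müntz condition, and Lemma A.4 is a classical construction (see [15]). Signed kernels are used for approximate reductions between statistical models in [14].

## A Additional Background on Laplace Transforms

Besides Jensen's formula, Harnack's inequality and Cauchy's estimates, we use five classical facts [1, 2].

- **Blaschke.** A bounded holomorphic function on $\operatorname{Re}z>0$ that vanishes at distinct points $y_j\ge1$ with $\sum1/y_j=\infty$ is zero.
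- **Poisson.** If $F$ is bounded and holomorphic on a closed half-plane, then $\log|F|$ is at most the Poisson integral of its boundary values.
- **Phragmén–Lindelöf.** An entire function with $\log|F(z)|\le o(|z|)$ that is bounded on $\mathbb R$ is constant.
- **Paley–Wiener.** An entire function of exponential type at most $\delta$ that is $O(|z|^{-2})$ on the imaginary axis equals $L_w$ for a bounded $w$ supported on $[-\delta,\delta]$.
- **Bernstein.** A polynomial of degree at most $n$ satisfies $|P(z)|\le(|z|+\sqrt{1+|z|^2})^n\max_{[-1,1]}|P|$.

In this section, $m$ is a nonzero finite positive measure whose support has convex hull $[\alpha,\beta]\subset[-T,T]$, with $T\ge1$. It is *regular* if it has a density between two positive constants on $[\alpha,\beta]$. Constants may depend on $m$. Write $L=L_m$ and
$$D(z)=\log L(\operatorname{Re}z)-\log|L(z)|\ge0.$$
For every bounded complex $h$,
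$$|L_{hm}(z)/L(z)|\le\|h\|_\infty\,e^{D(z)}.\tag{2}$$
By Jensen's formula, $L$ has $O(R)$ zeros in $|z|\le R$. None has $|\operatorname{Im}z|\le1/T$, because $\operatorname{Re}L>0$ in that strip.

**Lemma A.1.** *As $R\to\infty$, the area integral of $D$ over $[-R,R]^2$ is $o(R^3)$. If $m$ is regular, it is $O(R^2)$.*

*Proof.* By reflection it suffices to treat the right half of the square. The function $M(z)=e^{-\beta z}L(z)$ is bounded on $\operatorname{Re}z\ge0$, and $\log|M(x+iv)|=\log M(x)-D(x+iv)$. Fix $x\in[0,R]$ and apply the Poisson inequality on $\operatorname{Re}z\ge x$ at the point $2R$. The Poisson kernel is at least $1/(8R)$ for $|v|\le R$, so
$$\int_{-R}^RD(x+iv)\,dv\le8R\log\frac{M(x)}{M(2R)}.$$
We have $M(x)\le M(0)$ and $M(2R)\ge m([\beta-\delta,\beta])e^{-2R\delta}$ for every $\delta>0$. Hence the logarithm is $o(R)$ uniformly in $x$, which proves the first claim. If $m$ is regular, then $M(x)\asymp1/(1+x)$ for $x\ge0$. The second claim follows from $\int_0^R\log\frac{C(1+2R)}{1+x}\,dx=O(R)$. ∎

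**Lemma A.2.** *If $h$ is bounded and $r=L_{hm}/L$ is entire, then $r$ is constant.*

*Proof.* Average the subharmonic function $\log|r|$ over the disc of radius $|z|$ about $z$. By (2) and Lemma A.1, $\log|r(z)|\le o(|z|)$. On the real line $|r|\le\|h\|_\infty$, so Phragmén–Lindelöf applies. ∎

**Lemma A.3.** *If $\nu$ is a complex measure on $[\alpha,\beta]$ and $L_\nu(z)=0$, then $L_\nu(y)/(y-z)=L_w(y)$ for a bounded function $w$ on $[\alpha,\beta]$.*

*Proof.* Take $w(\theta)=\int_{(\theta,\beta]}e^{z(u-\theta)}\nu(du)$. Fubini's theorem gives $(y-z)L_w(y)=L_\nu(y)-e^{(y-z)\alpha}L_\nu(z)$. ∎

**Lemma A.4.** *Let $\Lambda$ be thin and $y_0\in\Lambda$. Every interval $[\theta_0-\delta,\theta_0+\delta]$ supports a bounded real function $w$ with $L_w(y)=\mathbb 1\{y=y_0\}$ for all $y\in\Lambda$.*

*Proof.* Split $\{y-y_0:y\in\Lambda,\ y\ne y_0\}$ into a finite set $\Lambda_1$, of size $n$, and a set $\Lambda_2$ with $\sum_{d\in\Lambda_2}3/|d|\le\delta/2$. With $s(z)=\sinh(z)/z$, define
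$$\Phi(z)=s\Big(\frac{\delta z}{2n+4}\Big)^{n+2}\prod_{d\in\Lambda_1}\Big(1-\frac zd\Big)\prod_{d\in\Lambda_2}\Big(1-\frac zd\Big)s\Big(\frac{2z}d\Big).$$
This is entire of exponential type at most $\delta$. It equals $1$ at zero and vanishes on $\Lambda_1\cup\Lambda_2$.

For real $x$ we have $(1+x^2)\sin^2(2x)\le4x^2$. This follows from $\cos^2x\le1/(1+x^2)$ when $|x|<\pi/2$, and is immediate otherwise. So on the imaginary axis each factor indexed by $\Lambda_2$ has modulus at most $1$, and $\Phi(z)=O(|z|^{-2})$. Paley–Wiener gives $\Phi=L_{w_0}$ with $w_0$ bounded and supported on $[-\delta,\delta]$. Take $w(\theta)=e^{-y_0\theta}\operatorname{Re}w_0(\theta-\theta_0)$. ∎

**Lemma A.5.** *Let $m$ be regular and fix $k>0$. For large $J$, if $|z|\le4J$ and $z$ has distance at least $J^{-k}$ from every zero of $L$, then $|L(z)|\ge e^{-CJ}$.*

*Proof.* Let $\rho=J^{2/3}$. By Lemma A.1, some $z_0$ with $|z-z_0|\le\rho$ has $D(z_0)\le CJ^2/\rho^2=C\rho$. On $|\zeta-z_0|\le8\rho$, the function $F=L/L(z_0)$ satisfies $|F(\zeta)|\le e^{8T\rho+D(z_0)}\le e^{C\rho}$. By Jensen's formula it has $O(\rho)$ zeros in the disc of radius $4\rho$ about $z_0$.

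Divide $F$ by the Blaschke product of these zeros for that disc. The quotient has no zeros in the open disc, is at most $e^{C\rho}$ in modulus, and has modulus at least $1$ at $z_0$. By Harnack's inequality, its modulus at $z$ is at least $e^{-C'\rho}$. Each Blaschke factor has modulus at least $J^{-k}/(5\rho)$ at $z$. Hence $\log|F(z)|\ge-C\rho\log J\ge-CJ$. Finally, $|L(z_0)|\ge L(0)e^{-5TJ-C\rho}$. ∎

**Lemma A.6.** *If $\deg P<n$ and $\|P\|_1=\int_{-1}^1|P|$, then*
$$|P(z)|\le(3+2|z|)^n\|P\|_1,\qquad|P^{(j)}(0)|\le(en)^{j+1}\|P\|_1.$$

*Proof.* The antiderivative of $P$ that vanishes at zero is bounded by $\|P\|_1$ on $[-1,1]$. By Bernstein's inequality it is bounded by $\min(1+2|z|,e^{|z|})^n\|P\|_1$ on $\mathbb C$. Apply Cauchy's estimates on the circle of radius $1$ about $z$ and on the circle of radius $(j+1)/n$ about zero. ∎

## B Proofs

For bounded functions $h_a,h_b$, write
$$\operatorname{gap}(h_a,h_b)=\mathbb E\,|R_ah_a(Y)-R_bh_b(Y)|.$$

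### B.1 Proof of Theorem 4.1

Suppose that $\Lambda$ is thick and $\operatorname{gap}(h_a,h_b)=0$. By continuity, the function
$$F=L_{h_am_a}L_b-L_{h_bm_b}L_a\tag{3}$$
vanishes on $\Lambda$. If $\Lambda$ has a finite accumulation point, then $F=0$ by the identity theorem. Otherwise $\sum1/|y|$ diverges over $\Lambda\cap[1,\infty)$ or over $\Lambda\cap(-\infty,-1]$. For large $c$, both functions $e^{-cz}F(\pm z)$ are bounded on the right half-plane, so $F=0$ by Blaschke's theorem.

Thus $r=R_ah_a=R_bh_b$ is a single meromorphic function. Its poles are common zeros of $L_a$ and $L_b$, and their orders are at most the smaller multiplicity.

*Part 1.* Let $Z$ be fair, fix a Borel set $B$, and take $h_g$ as in (1). Then $r$ is entire, so it equals a constant $c$ by Lemma A.2. By uniqueness of Laplace transforms, $h_g=c$ holds $m_g$-almost everywhere. Therefore $\Pr[Z\in B\mid\theta,G,Y]=h_G(\theta)=c$.

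*Part 2.* Necessity is Part 1. For sufficiency, it is enough to find bounded real $h_a,h_b$ whose response curves agree on $\Lambda$ and are not constant there. Indeed, outputting $1$ with probability $\frac12+ch_G(\theta)$, and $0$ otherwise, is then fair and informative for small $c>0$. By regularity, any bounded function on $I_g$ has the form $hm_g$ with $h$ bounded.

If $\Lambda$ is thin, Lemma A.4 lets both groups realize $\mathbb 1\{y=y_0\}$ on $\Lambda$. If $z$ is a common zero, Lemma A.3 gives bounded complex $h_g$ with $R_gh_g(y)=1/(y-z)$. This function is injective, so its real or imaginary part is nonconstant on $\Lambda$. Take the corresponding part of $h_g$.

*Part 3.* Iterating Lemma A.3 realizes $(y-z)^{-j}$ in both groups whenever $(y-z)^j$ divides $Q$. Partial fractions and real parts then realize every $P/Q$ in the statement. Conversely, subtract from a common curve $r$ its principal parts. The result is an entire response curve, which is constant by Lemma A.2. ∎

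### B.2 Proof of Theorem 4.2 and Corollary 4.1

Up to positive constants, the tilt replaces $L_b(z)$ by $L_b(z+t)$, and the shift replaces it by $e^{tz/\sigma_b^2}L_b(z-t)$. After a change of sign in the first case, each zero $w$ of $L_b$ moves to $w+t$. A common zero therefore requires $t=z-w$ for one of countably many pairs of zeros of the original transforms. Theorem 4.1 gives the first claim.

For the second, restrict to $|t|\le t_0$. A pair $(z,w)$ satisfies $|z-w-t|<(1+|z|)^{-3}$ on a set of $t$ of measure at most $2(1+|z|)^{-3}$. For each $z$, this set is nonempty for only $O(1+|z|)$ zeros $w$. Since $\sum_z(1+|z|)^{-2}<\infty$, the Borel–Cantelli lemma shows that almost every $t$ has finitely many such pairs. If $t$ also avoids the countable set above, the zeros are separated with $k=3$. ∎

For Corollary 4.1, fix a Borel set $B$. Conditional independence implies that the continuous curves $y\mapsto\Pr[Z\in B\mid Y=y,G=g]$ coincide for all $g$ in a set of full measure. The zeros of $L_g$ are those of $L_0$ translated by $g$, so this set contains two groups with no common zero. By Section B.1, the common curve is a constant $c$. Uniqueness of Laplace transforms then gives $\Pr[Z\in B\mid X,G]=c$ almost surely. ∎

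### B.3 Proof of Theorem 5.1

Rescale so that $\sigma=1$ and $I=[0,\ell]$. Constants in this subsection depend only on $\kappa$. The outcome density in group $g$ is $p_g=\mu_g*\varphi$, and $p_gR_gh=(h\mu_g)*\varphi$. Define
$$\Psi(y)=1-\int_0^\infty\psi(u)e^{-uy}du\quad(y>0),\qquad\Psi(y)=\int_0^\infty\psi(u)e^{uy}du\quad(y<0).$$
This function does not depend on the group.

**Lemma B.1.** *For $1\le j\le n$ and $s\in I$, the functions in Algorithm 1 satisfy*
$$|h_{g,j}(s)-\mathbb 1\{s>jK\}|\le C(1+|s/K-j|)^{-6},\tag{4}$$
$$\int|R_gh_{g,j}(y)-\Psi(y/K-j)|\,p_g(y)\,dy\le Ce^{-K^2/4}/\ell.\tag{5}$$

*Proof.* Move the origin to $jK$, so that $I\supset[-K,K]$, and drop the subscripts. Define $w=(\chi\nu_++(1-\chi)\nu_-)/\varphi$ on all of $\mathbb R$. Then $h\mu=w\mathbb 1_I$. We use $K\ge1$, the bound $|\nu_\pm|\le C/\ell$, and the bound $\chi(-s)=1-\chi(s)\le e^{-s^2}$ for $s\ge0$.

For $s>0$, we have $\varphi(s+v)\le\varphi(s)e^{-sv}$. Since $\psi(u)=O(u^6)$,
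$$\frac{|\nu_+(s)-\nu(s)|}{\varphi(s)}\le\frac C\ell\int_0^\infty|\psi(u)|e^{-su/K}du\le\frac C\ell(1+s/K)^{-6}.$$
Also $|w-\nu_+/\varphi|\le Ce^{-s^2/2}/\ell$. For $s\le0$, the same two bounds, with $|s|$ in place of $s$, hold for $|\nu_-|/\varphi$ and $|w-\nu_-/\varphi|$. Dividing by $\mu\ge1/(\kappa\ell)$ proves (4).

The function $\nu_+$ vanishes to the right of $I$, and $\nu_-$ vanishes to its left. Hence $|w(s)|\le Ce^{-s^2/2}/\ell$ outside $I$, and
$$\int_{\mathbb R\setminus I}|w|\le Ce^{-K^2/2}/\ell.\tag{6}$$

Put $d=\nu_+-\nu_-$. Its Fourier transform is $\hat\nu(\xi)(1-\hat\psi(\xi/K))$, which vanishes on $[-K,K]$ and is bounded by $C/\ell$. For $y>0$, Fubini's theorem gives $\int e^{sy}\nu_+(s)\,ds=\Psi(y/K)\int e^{sy}\nu(s)\,ds$. Since $\varphi w=\nu_+-(1-\chi)d$,
$$(w*\varphi)(y)=e^{-y^2/2}\!\int e^{sy}\varphi(s)w(s)\,ds=\Psi(y/K)p(y)-e^{-y^2/2}\!\int e^{sy}(1-\chi(s))\,d(s)\,ds.$$
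The Fourier transform of $e^{sy}(1-\chi(s))$ is $e^{(y-i\xi)^2/4}/(y-i\xi)$. By Plancherel's theorem, the last integral is at most $Ce^{(y^2-K^2)/4}/\ell$ in modulus. For $y<0$, use $\varphi w=\nu_-+\chi d$ in the same way. In both cases,
$$|(w*\varphi)(y)-\Psi(y/K)p(y)|\le Ce^{-y^2/4}e^{-K^2/4}/\ell.$$
Integrating over $y$ and using (6) proves (5). ∎

**Part 1.** If $\ell<2K$, the constant output is fair and has risk at most $1+K^2$. Assume $\ell\ge2K$.

We first check that Step 3 defines probabilities. Fix $g$ and $s$. Let $d_j=h_{g,j}(s)-h_{g,j+1}(s)$, and let $j_s$ be the number of $j\in\{1,\dots,n\}$ with $jK<s$. Then $|s-j_sK|\le2K$ and $\sum_jd_j=1$. By (4), $|d_j|\le C(1+|j-j_s|)^{-6}$. Since $|q(i-k)/q(i)-1|\le(1+|k|/W)^4-1$,
$$\Big|\sum_jq(i-j)d_j-q(i-j_s)\Big|\le Cq(i-j_s)\sum_{k\in\mathbb Z}\frac{(1+|k|/W)^4-1}{(1+|k|)^6}.$$
The last sum tends to zero as $W\to\infty$, by dominated convergence. For large $W$, the weights in Step 3 therefore lie in $[0,2q(i-j_s)]$, and they sum to $1$. As $q$ has a finite second moment,
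$$\mathcal R(Z)=1+\mathbb E(Z-S)^2\le CK^2.$$

For fairness, let $H_j(\tau)=\sum_{i:\,iK\ge\tau}q(i-j)$. Summation by parts gives
$$\Pr[Z\ge\tau\mid S=s,G=g]=H_0(\tau)+\sum_{j=1}^n\big(H_j(\tau)-H_{j-1}(\tau)\big)h_{g,j}(s).$$
Each difference $H_j-H_{j-1}$ is nonnegative and has integral $K$. The density of $Y$ is at most $\kappa^2p_g$ for both groups. Thus (5) yields
$$\mathcal U(Z)\le K\sum_{j=1}^n\operatorname{gap}(h_{a,j},h_{b,j})\le Ce^{-K^2/4},$$
which is at most $\varepsilon$ when $C_0$ is large.

**Part 2.** Every predictor has risk at least $1$, so we may assume that $\varepsilon$ is smaller than an absolute constant. Let $K=\sqrt{\log(1/\varepsilon)}$, and let $\ell\ge1/\varepsilon$ be a multiple of $2\pi/K$. Take equally likely groups with
$$\mu_a(s)=\big(1+\tfrac12\cos Ks\big)/\ell,\qquad\mu_b(s)=1/\ell\qquad(s\in I).$$
We have $\varphi*\cos(K\cdot)=e^{-K^2/2}\cos(K\cdot)$ and $\iint\varphi(y-s)|\mathbb 1_I(s)-\mathbb 1_I(y)|\,ds\,dy\le2$. It follows that
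$$\int\big|p_a(y)-p_b(y)-\tfrac12e^{-K^2/2}\cos(Ky)\,p_b(y)\big|\,dy\le2/\ell.\tag{7}$$

Suppose $\mathcal U(Z)\le\varepsilon$. Put $\omega=4/K$, $\xi=K+\omega$, and $r_g(y)=\mathbb E[e^{-i\omega Z}\mid Y=y,G=g]$. The noise is independent of $(S,Z,G)$, so $|\int r_g(y)e^{i\xi y}p_g(y)\,dy|\le e^{-\xi^2/2}$. The map $z\mapsto e^{-i\omega z}$ is $\omega$-Lipschitz, so $\int|r_a-r_b|\,p_a\le2\omega\varepsilon$. Therefore
$$\Big|\int r_b(y)e^{i\xi y}(p_a-p_b)(y)\,dy\Big|\le2e^{-\xi^2/2}+2\omega\varepsilon.$$
Write $\mathbb E_b$ for expectation in group $b$. With (7), we obtain for small $\varepsilon$
$$\big|\mathbb E_b\big[e^{i\omega(Y-Z)}e^{iKY}\cos KY\big]\big|\le4e^{-4}+4e^{K^2/2}(\omega\varepsilon+1/\ell)\le\tfrac14.$$
The choice of $\ell$ gives $\mathbb E_be^{2iKY}=0$, so $\mathbb E_b[e^{iKY}\cos KY]=\frac12$. Hence $\omega\,\mathbb E_b|Y-Z|\ge\frac14$, and $\mathcal R(Z)\ge K^2/512$. ∎

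### B.4 Proof of Theorem 5.2

Constants now depend on the model, and $J$ is sufficiently large. Both $m_a$ and $m_b$ are regular and supported in some $[-T,T]$ with $T\ge1$.

**Lemma B.2.** *There are constants $C,C_1$ and, for each large $J$, a linear map $\mathcal T$ from bounded real functions on $I_a$ to functions holomorphic on $|z|<3J$ and real on the real axis, with the following property. If $|h_a|,|h_b|\le1$ and $\operatorname{gap}(h_a,h_b)\le e^{-C_1J\log J}$, then*
$$|\mathcal Th_a|\le C\ \text{ on }|z|\le J,\qquad|\mathcal Th_a-R_ah_a|\le e^{-J}\ \text{ on }[-J,J].$$

*Proof.* **Step 1: isolating the poles.** Let $\delta=J^{-k-2}$, with $k$ from Definition 4.1. There are $O(J)$ zeros of $L_a$ in $|z|\le4J$, so we can choose $\varrho\in[3J,3J+1]$ at distance more than $3\delta$ from all their moduli. Write $r_g=R_gh_g$. Let $\Pi$ be the sum of the principal parts of $r_a$ in $|z|<\varrho$, and set $\mathcal Th_a=r_a-\Pi$. This is linear in $h_a$, and it is real on the real axis by conjugate symmetry.

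Let $E$ be the union of the closed discs of radius $\delta$ about the zeros of $L_a$ in $|z|<\varrho$. By separation, $E$ has distance at least $\delta$ from the zeros of $L_b$. Its boundary also has distance at least $\delta$ from all zeros of $L_a$. Lemma A.5 gives $|L_aL_b|\ge e^{-C_2J}$ on $\partial E$.

**Step 2: extending the fairness constraint to a disc.** The function $F=L_aL_b(r_a-r_b)$ from (3) is the Laplace transform of a measure on $[-2T,2T]$ with total variation at most $C$. The density of $Y$ is bounded below on $[-1,1]$, so $\int_{-1}^1|F|\le C\operatorname{gap}(h_a,h_b)$.

Let $P$ be the Taylor polynomial of $F$ at zero of degree $n-1$, where $n=\lceil C_3J\rceil$ and $C_3\ge16T$. For $|z|\le4J$ we have $|F(z)-P(z)|\le C(2eT|z|/n)^n$. Use this on $[-1,1]$ to bound $\|P\|_1$, apply Lemma A.6, and use it again at $z$. The result is
$$|F(z)|\le C(9J)^n\operatorname{gap}(h_a,h_b)+C(18eTJ/n)^n\qquad(|z|\le4J).$$
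Choosing first $C_3$ and then $C_1$ large makes this at most $e^{-(C_2+2)J}$. Hence $|r_a-r_b|\le e^{-2J}$ on $\partial E$.

**Step 3: removing the poles.** Since $r_b$ is holomorphic on $E$, the residue theorem gives, for $z\notin E$,
$$\Pi(z)=\frac1{2\pi i}\oint_{\partial E}\frac{r_a(\zeta)-r_b(\zeta)}{z-\zeta}\,d\zeta.$$
The boundary has length $O(J\delta)$. Thus $|\Pi(z)|\le CJe^{-2J}\le e^{-J}$ whenever $z$ has distance at least $\delta$ from $E$. This includes all real $z$, because the zeros satisfy $|\operatorname{Im}z|>1/T$. The second bound follows.

For the first bound, fix $|z|\le J$ and consider the circles about $z$ with radii in $(J,2J)$. Apart from a set of radii of measure $O(J\delta)$, they stay at distance at least $\delta$ from $E$. On those circles, (2) gives $|\mathcal Th_a|\le2e^D$, where $D$ is defined from $m_a$. Apply subharmonicity on each such circle and average over the radii. By Lemma A.1,
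$$\log|\mathcal Th_a(z)|\le\log2+CJ^{-2}\iint_{[-3J,3J]^2}D\le C.\qquad∎$$

**The upper bound on $V$.** Let $\mathcal U(Z)\le\varepsilon$. Set $J=c\log(1/\varepsilon)/\log\log(1/\varepsilon)$, with $c$ small enough that $2J^2\varepsilon\le e^{-C_1J\log J}$ for all small $\varepsilon$. Clipping $Z$ to a bounded interval containing the range of $S$ increases neither $\mathcal R$ nor $\mathcal U$, so assume $|Z|\le C$.

Consider grids of thresholds with spacing $J^{-2}$. By averaging over the offset, some grid $(\tau_i)$ satisfies
$$\sum_i\mathbb E|\gamma_a(\tau_i,Y)-\gamma_b(\tau_i,Y)|\le J^2\varepsilon.$$
Round $Z$ down to this grid to obtain $Z'$. The risk changes by $O(J^{-2})$, and $Z'$ takes $O(J^2)$ values. Sums below run over these values. The functions $h_{g,i}(\theta)=\Pr[Z'=\tau_i\mid\theta,G=g]$ satisfy
$$\sum_ih_{g,i}=1,\qquad\sum_i\operatorname{gap}(h_{a,i},h_{b,i})\le2J^2\varepsilon.$$

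Lemma B.2 applies to each pair $(h_{a,i},h_{b,i})$ and to every sum of these pairs with signs $\pm1$. At a given point $z$, choose the signs according to the real parts of $\mathcal Th_{a,i}(z)$, and then according to the imaginary parts. This gives $\sum_i|\mathcal Th_{a,i}(z)|\le C$ for $|z|\le J$.

Put $r_i=\mathcal Th_{a,i}+e^{-J}$, which is nonnegative on $[-J,J]$. Let $M_i$ be the mean of $|r_i|$ on the circle $|z|=J$. Then $\sum_iM_i\le C$. Cauchy's formula gives $r_i\le2M_i$ and $|r_i''|\le16M_i/J^2$ on $[-J/2,J/2]$.

We now use Glaeser's argument [7]. For $|y|\le J/4$ and $0<u\le J/4$, nonnegativity and Taylor's theorem imply
$$0\le r_i(y)-u|r_i'(y)|+8M_iu^2/J^2.$$
Where $r_i(y)>0$, take $u=\frac J4\sqrt{r_i(y)/(2M_i)}$ to get $|r_i'(y)|\le8\sqrt{M_ir_i(y)}/J$. Define $s_i=\sqrt{r_i}$ on $[-J/4,J/4]$, and extend it to $\mathbb R$ by its endpoint values. Then $s_i$ is Lipschitz with constant $4\sqrt{M_i}/J$. Let $P_i=\mathbb Es_i(Y)^2$, and let $Y'$ be an independent copy of $Y$. By Cauchy–Schwarz,
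$$|\operatorname{Cov}(s_i(Y)^2,Y)|\le\frac{4\sqrt{M_i}}J\,\mathbb E\big[s_i(Y)(Y-Y')^2\big]\le\frac{C\sqrt{M_iP_i}}J.\tag{8}$$

The probability $\pi_i(y)=\Pr[Z'=\tau_i\mid Y=y]$ lies between $R_ah_{a,i}(y)$ and $R_bh_{b,i}(y)$. Using $\sum_is_i^2\le C$ and the Gaussian tails of $Y$, we get
$$\sum_i\mathbb E\big[|\pi_i-s_i^2|(Y)\,(1+|Y|)\big]\le CJ^3(\varepsilon+e^{-J})+C\,\mathbb E\big[(1+|Y|)\mathbb 1\{|Y|>J/4\}\big]=O(J^{-2}).$$
Let $v_i=\tau_i-\mathbb EY$, which is uniformly bounded. Then
$$\begin{aligned}\operatorname{Var}(Y)-\mathcal R(Z')&=\sum_i\mathbb E\big[\pi_i(Y)\big(2v_i(Y-\mathbb EY)-v_i^2\big)\big]\\&=\sum_i\big(2v_i\operatorname{Cov}(s_i(Y)^2,Y)-v_i^2P_i\big)+O(J^{-2}).\end{aligned}$$
By (8), the $i$-th summand in the last line is at most $CM_i/J^2$. Hence $V(\varepsilon)\le C/J^2$.

**The lower bound on $V$.** Let $\eta$ be a smooth probability density with support in $(1,2)$. We make both groups approximate the curve
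$$r(y)=\int\eta(v)\,\frac{Jy}{y^2+J^2v^2}\,dv.$$
It is holomorphic on $|y|<J$, and $|r|\le1$ on $\mathbb R$ and on the disc $|y|\le J/2$. For real $y$, we have $|Jr(y)|\le|y|$ and $Jr(y)\to y\int\eta(v)v^{-2}dv$ as $J\to\infty$. By dominated convergence,
$$\operatorname{Cov}(r(Y),Y)\ge c/J.\tag{9}$$

Fix a group $g$. Let $\theta_0$ be the midpoint of $I_g$, and let $\|\cdot\|_1$ be the norm of $L^1(I_g)$. Take $n=\lfloor cJ\rfloor$ with $c$ small. After rescaling, Lemma A.6 gives $|P^{(j)}(\theta_0)|\le(J/4)^{j+1}\|P\|_1$ for every real polynomial $P$ of degree less than $n$. Define $r(\partial)P$ by substituting differentiation into the Taylor series of $r$. We claim that
$$\|r(\partial)P\|_1\le C\|P\|_1.\tag{10}$$

For $z\ne0$, the polynomial $P_z=-\sum_{j\ge0}z^{-j-1}P^{(j)}$ solves $P_z'-zP_z=P$. Therefore
$$P_z(\theta)=e^{z(\theta-\theta_0)}P_z(\theta_0)+\int_{\theta_0}^\theta e^{z(\theta-u)}P(u)\,du.$$
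Partial fractions give $r(\partial)P=J\operatorname{Re}\int\eta(v)P_{iJv}\,dv$. We have $|P_z(\theta_0)|\le\|P\|_1$ for $|z|\ge J/2$. By Cauchy's estimates, $v\mapsto P_{iJv}(\theta_0)$ and its first two derivatives are at most $C\|P\|_1$ on $[1,2]$. Integrating by parts twice in $v$, and using the trivial bound at distances below $1/J$, we obtain
$$|r(\partial)P(\theta)|\le\frac{CJ\|P\|_1}{(1+J|\theta-\theta_0|)^2}+\int_{I_g}\frac{CJ\,|P(u)|}{(1+J|\theta-u|)^2}\,du.$$
Integration in $\theta$ proves (10).

By (10) and regularity, the functional $P\mapsto\int r(\partial)P\,dm_g$ has norm at most a constant $B$ on these polynomials, viewed as a subspace of $L^1(m_g)$. Take the same $B$ for both groups. The Hahn–Banach theorem gives a real $h_g$ with $|h_g|\le B$ and
$$\int\theta^jh_g\,dm_g=\int r(\partial)\theta^j\,dm_g=(rL_g)^{(j)}(0)\qquad(0\le j<n),$$
where the last equality is Leibniz's rule. Thus $L_{h_gm_g}-rL_g$ vanishes to order $n$ at zero. It is bounded by $Ce^{TJ/2}$ on the disc $|y|\le J/2$. The Schwarz lemma and the bound $L_g(y)\ge ce^{-T|y|}$ give, for real $|y|\le J^{3/4}$,
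$$|R_gh_g(y)-r(y)|\le Ce^{TJ}(2J^{-1/4})^n\le e^{-cJ\log J}.$$
This difference is bounded on all of $\mathbb R$, and $\Pr[|Y|>J^{3/4}]\le e^{-cJ^{3/2}}$. After decreasing $c$, we conclude that
$$\mathbb E\big[|R_gh_g(Y)-r(Y)|\,(1+|Y|)\big]\le e^{-cJ\log J}.\tag{11}$$

Let $H\in\{0,1\}$ equal $1$ with probability $\frac12+h_G(\theta)/(2B)$, and put $\Delta=\operatorname{Cov}(H,Y)$. By (9) and (11), $\Delta\ge c/J$. Also $\Delta\le\sqrt{\operatorname{Var}Y}$. The two-valued predictor $Z=\mathbb EY+\Delta(H-\mathbb EH)$ satisfies
$$\mathcal U(Z)=\frac{\Delta}{2B}\operatorname{gap}(h_a,h_b)\le Ce^{-cJ\log J},\qquad\operatorname{Var}(Y)-\mathcal R(Z)=\Delta^2(2-\operatorname{Var}H)\ge\frac{c^2}{J^2}.$$
Taking $J=C'\log(1/\varepsilon)/\log\log(1/\varepsilon)$ with $C'$ large gives $\mathcal U(Z)\le\varepsilon$ and completes the proof. ∎
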